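# A DIRECT PROOF OF NECESSARY CONDITIONS IN MULTIOBJECTIVE OPTIMIZATION WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the necessary optimality conditions of Bao, Gupta, and Mordukhovich for multiobjective problems with equilibrium constraints (MOECs) of the form

$$0\in G(x,y)+Q(x,y),$$

where $G$ and $Q$ are set-valued. The hypotheses are the original ones: the spaces are Asplund, the sets describing the data are locally closed, and all but one of these sets are sequentially normally compact. The proof uses no extremal principle, fuzzy sum rule, renorming, or separable reduction of subdifferentials. These are replaced by one Baire category argument for convex functions.

**Key Words:** Variational analysis, multiobjective optimization, equilibrium constraints, necessary optimality conditions, Asplund spaces, variational principles.

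## 1 Introduction

This paper concerns necessary optimality conditions for the MOEC problem

$$
\begin{aligned}
&\text{minimize} && f(x,y)\\
&\text{subject to} && \varphi_i(x,y)\le 0,\quad i=1,\dots,m,\\
&&& \varphi_i(x,y)=0,\quad i=m+1,\dots,m+r,\\
&&& (x,y)\in\Omega,\qquad 0\in G(x,y)+Q(x,y),
\end{aligned}\tag{1}
$$

where $f\colon X\times Y\to Z$, $\varphi_i\colon X\times Y\to(-\infty,\infty]$, $\Omega\subset X\times Y$, and $G,Q\colon X\times Y\rightrightarrows W$. The model includes optimization over set-valued variational inequalities and over the stationary points of nonsmooth lower-level programs. The main result of Bao, Gupta, and Mordukhovich (Ref. 1, Theorem 3.2) is a multiplier rule for (1) in Asplund spaces. It requires closedness and normal compactness assumptions but *no constraint qualification*.

The proof in Ref. 1 reduces this rule to the *extremal principle* of Kruger and Mordukhovich (see Ref. 2), in the Asplund space form due to Mordukhovich and Shao (Ref. 3). The difficulty lies in that principle, which is derived from Fabian's *fuzzy sum rule* (Ref. 4). The sum rule is first proved in spaces with separable dual, by a smooth renorming, a decoupling of variables, and the Borwein–Preiss principle (Ref. 5). It is then transferred to general Asplund spaces by a *separable reduction* of Fréchet subdifferentials. The simplified reduction of Cúth and Fabian (Ref. 6) still needs a structure theorem for Asplund spaces and several pages of estimates. Recent work on extremality and optimality conditions, such as Refs. 7 and 8, continues to rely on the sum rule.

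Our goal is to prove the theorem of Ref. 1, at full strength, without any part of this chain. The main step (Proposition 3.2) is the following:

- On an Asplund space, a convex Lipschitzian function can be changed uniformly little, keeping it convex, so that it attains its minimum over a given nonempty closed bounded set *at a point of Fréchet differentiability*.

For a convex function, an estimate of second differences at one scale controls all smaller scales, and such an estimate survives small uniform perturbations. Baire's theorem therefore applies directly in the given space, separable or not. We use this for the distance to an affine subspace that encodes (1). The multipliers are then limits of the components of the resulting gradients, so no subdifferential of a sum has to be split.

Several ideas are borrowed. Lemma 3.1 is a weak form of known results on almost differentiability of Lipschitzian functions (Refs. 9, 10), and its proof uses the familiar device of a nearly maximal slope; cf. Refs. 11, 12. Differentiating the value function of a perturbed problem goes back to Ekeland and Lebourg (Ref. 13). Applying Baire's theorem to a space of perturbations is the method of Deville, Godefroy, and Zizler (Ref. 14), whose smooth principle needs a smooth bump function. The closest result known to us in arbitrary Asplund spaces is the subdifferential variational principle of Fabian and Mordukhovich (Ref. 15), which rests on the chain described above. Lemma 3.3 is a separation statement of a known type (Refs. 7, 16), and its use of Ekeland's principle is standard. What is new, as far as we know, is the perturbation (7) and the resulting direct proof.

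Section 2 lists the definitions and the textbook facts that we need. Section 3 proves the variational principle and its separation consequence. Section 4 derives the optimality conditions, and Section 5 contains supplementary remarks.

All spaces are real Banach spaces, and products carry the maximum norm. We write $\mathbb B$ for the closed unit ball and $\xrightarrow{w^*}$ for weak\* convergence.

## 2 Basic Definitions and Tools

We use the constructions of Refs. 1 and 2. For $C\subset X$ and $x\in C$, the *Fréchet normal cone* is

$$\widehat N(x;C):=\{x^*\in X^*\mid \langle x^*,u-x\rangle\le o(\|u-x\|)\ \text{ as } u\to x,\ u\in C\}.$$

The *limiting normal cone* $N(\bar x;C)$ consists of the weak\* limits of sequences $x_k^*\in\widehat N(x_k;C)$ with $x_k\to\bar x$ in $C$. The set $C$ is *sequentially normally compact* (SNC) at $\bar x$ if, for all such sequences, $x_k^*\xrightarrow{w^*}0$ implies $\|x_k^*\|\to0$. The *coderivative* of $F\colon X\rightrightarrows Y$ is

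$$D^*F(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)\},$$

with $\bar y$ omitted when $F$ is single-valued. The mapping whose graph is $\operatorname{epi}\varphi$ is denoted by $E_\varphi$.

A space is *Asplund* if its separable subspaces have separable duals. Finite products clearly inherit this property. Besides Baire's theorem and elementary convexity, we use two facts.

**(A)** *Every convex Lipschitzian function on an Asplund space is Fréchet differentiable at some point.*

This is part of the original definition of Asplund spaces; see Theorem 2.34 in Ref. 17 for the equivalence. Its short proof is recalled in Remark 5.3.

**(E)** (Ekeland's principle, Ref. 18.) *Let $C$ be a closed subset of a Banach space, let $d\colon C\to[0,\infty)$ be continuous, and let $d(\bar c)\le\varepsilon^2$ with $\varepsilon>0$. Then some $c_0\in C$ satisfies*

$$d(c_0)\le d(\bar c),\qquad \|c_0-\bar c\|\le\varepsilon,\qquad d(c_0)\le d(x)+\varepsilon\|x-c_0\|\quad\text{for all }x\in C.$$

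By a well-known argument, (A) implies that *every bounded sequence $\{x_k^*\}$ in the dual of an Asplund space has a weak\* convergent subsequence*. Indeed, the function $p(x):=\limsup_k\langle x_k^*,x\rangle$ has a derivative $x^*$ at some point $e$. Along a subsequence with $\langle x_k^*,e\rangle\to p(e)$, we have

$$\limsup_k\langle x_k^*,h\rangle\le\frac{p(e+th)-p(e)}{t}\quad\text{for all }h\text{ and all }t>0.$$

Letting $t\downarrow0$ and using both $h$ and $-h$ gives $x_k^*\xrightarrow{w^*}x^*$.

## 3 A Convex Variational Principle in Asplund Spaces

Throughout this section $X$ is Asplund. We first show that a Lipschitzian function is almost supported by an affine one on some small ball. Only a single radius is involved.

**Lemma 3.1 (affine support at one scale).** *Let $g\colon X\to\mathbb R$ be Lipschitzian with modulus $\ell$, and let $\varepsilon>0$. Then there are $a\in X$, $s>0$, and $x^*\in X^*$ such that $\|a\|+2s<\varepsilon$, $\|x^*\|\le\ell$, and*

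$$g(a+h)\ge g(a)+\langle x^*,h\rangle-\varepsilon s\quad\text{whenever }\|h\|\le2s.\tag{2}$$

**Proof.** Let $U$ be the open ball of radius $\varepsilon$ about the origin. Define the largest slope of $g$ in the direction $v$ by

$$\sigma(v):=\sup\Big\{\frac{g(u+tv)-g(u)}{t}\ \Big|\ t>0,\ u\in U,\ u+tv\in U\Big\}.$$

This function is positively homogeneous, and $|\sigma(v)|\le\ell\|v\|$. It is also subadditive. Indeed, if $u$ and $u+t(v+w)$ lie in $U$, then for large $N$ they are joined within $U$ by $2N$ steps equal alternately to $tv/N$ and $tw/N$. The increments of $g$ along these steps add up to at most $t\sigma(v)+t\sigma(w)$.

By (A), $\sigma$ has a Fréchet derivative $x^*$ at some point $e$, and $\|x^*\|\le\ell$. Choose $\eta>0$ such that

$$\sigma(e-h)\le\sigma(e)-\langle x^*,h\rangle+\varepsilon\eta/2\quad\text{whenever }\|h\|\le2\eta.\tag{3}$$

Take a segment $[u,u+\tau e]\subset U$ whose difference quotient exceeds $\sigma(e)-\varepsilon\eta/2$, and cut it into $N$ equal parts. With $t:=\tau/N$ and $s:=t\eta$, one part $[a,a+te]$ satisfies

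$$g(a+te)\ge g(a)+t\sigma(e)-\varepsilon s/2.\tag{4}$$

For large $N$ we have $\|a\|+2s<\varepsilon$. If $\|h\|\le 2s$, then $a+h\in U$, and hence

$$g(a+h)\ge g(a+te)-t\sigma(e-h/t).$$

Substituting (3) and (4) gives (2). $\triangle$

The next result is the core of the paper.

**Proposition 3.2 (minimum at a point of differentiability).** *Let $C\subset X$ be nonempty, closed, and bounded, and let $D$ be an open ball containing $C+2\mathbb B$. Given a convex Lipschitzian function $p\colon X\to\mathbb R$ and $\delta>0$, there is a convex continuous function $q\colon D\to\mathbb R$ such that $|q-p|\le\delta$ on $D$ and $q$ attains its minimum over $C$ at a point where $q$ is Fréchet differentiable.*

**Proof.** Let $\Phi$ be the closure, in the supremum norm on $D$, of the restrictions of convex Lipschitzian functions on $X$. It is a complete metric space of convex continuous functions. For $n\in\mathbb N$, let $\Phi_n$ consist of those $q\in\Phi$ for which there are $c\in C$ and $s\in(0,1/n)$ with

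$$q(c)<\inf\{q(x)\mid x\in C,\ \|x-c\|>s\},\tag{5}$$

$$\sup\{q(x+h)+q(x-h)-2q(x)\mid \|x-c\|\le s,\ \|h\|\le s\}<s/n,\tag{6}$$

where $\inf\emptyset=\infty$. Both inequalities are strict, so $\Phi_n$ is open.

To show that $\Phi_n$ is dense, it suffices to approximate an arbitrary convex function $p$ with Lipschitz modulus $\ell$. Let $0<\varepsilon<1/(24n)$. Apply Lemma 3.1 to the value function

$$g(a):=\inf_{x\in C}p(x+a),$$

which is finite and has the same modulus, to obtain $a,s,x^*$. Pick $c\in C$ with $p(c+a)<g(a)+\varepsilon s$, and put

$$q(x):=\inf_{\|h\|\le2s}\big[p(x+a+h)-\langle x^*,h\rangle\big]+2\varepsilon\|x-c\|.\tag{7}$$

The bracket is jointly convex in $(x,h)$ and has modulus $\ell$ in $x$. Thus $q$ is convex and Lipschitzian. Moreover, $|q-p|\le2\varepsilon(\ell+\operatorname{diam}D)$ on $D$. Inequality (2) and the choice $h=c-x$ in (7) give, respectively,

$$q(x)\ge g(a)-\varepsilon s+2\varepsilon\|x-c\|\quad\text{if }x\in C,\tag{8}$$

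$$q(x)<g(a)+\varepsilon s+\langle x^*,x-c\rangle+2\varepsilon\|x-c\|\quad\text{if }\|x-c\|\le2s.\tag{9}$$

So $q(c)<g(a)+\varepsilon s$, while the infimum in (5) is at least $g(a)+\varepsilon s$. This proves (5).

By (9), and by (8) at $x=c$, the convex function $\theta(h):=q(c+h)-q(c)-\langle x^*,h\rangle$ is at most $6\varepsilon s$ on $2s\mathbb B$. Since $\theta(h)\ge-\theta(-h)$, we get $|\theta|\le6\varepsilon s$ there. The supremum in (6) is therefore at most $24\varepsilon s<s/n$. Hence $q\in\Phi_n$, and letting $\varepsilon\downarrow0$ shows that $\Phi_n$ is dense.

By Baire's theorem there is $q\in\bigcap_n\Phi_n$ within $\delta$ of the given function $p$. Let $c_n,s_n$ be its data in (5) and (6). By (5), a minimizing sequence for $q$ on $C$ eventually stays in each ball $c_n+s_n\mathbb B$. It therefore converges to a minimizer $c\in C$ that lies in all these balls.

Take a subgradient $y^*$ of $q$ at $c$, and set $\omega(h):=q(c+h)-q(c)-\langle y^*,h\rangle\ge0$. By (6),

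$$\omega(h)\le\omega(h)+\omega(-h)<s_n/n\quad\text{on }s_n\mathbb B.$$

As $\omega$ is convex and $\omega(0)=0$, it follows that $0\le\omega(h)\le\|h\|/n$ on $s_n\mathbb B$ for every $n$. Thus $q$ is Fréchet differentiable at $c$. $\triangle$

We now apply this principle to a distance function.

**Lemma 3.3 (separation from an affine subspace).** *Let $C\subset X$ be closed and bounded, and let $M$ be a translate of a closed subspace $L$ with $C\cap M=\emptyset$. Suppose that $\bar c\in C$ and $\operatorname{dist}(\bar c;M)\le\varepsilon^2$, where $0<\varepsilon<1/2$. Then there are $c\in C$ and $\xi\in\widehat N(c;C)$ with*

$$\|c-\bar c\|\le2\varepsilon,\qquad \big|\,\|\xi\|-1\big|\le3\varepsilon,\qquad \|\xi|_L\|\le3\varepsilon.$$

**Proof.** Take $c_0$ from (E) for $d:=\operatorname{dist}(\cdot\,;M)$. Since $M$ is closed and misses $C$, we have $\rho:=d(c_0)\in(0,\varepsilon^2]$. Apply Proposition 3.2 with

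$$p:=d+2\varepsilon\|\cdot-c_0\|,\qquad\delta:=\varepsilon\rho/4,$$

to obtain $q$ and its minimizer $c$. Then $\xi:=-\nabla q(c)$ belongs to $\widehat N(c;C)$ by the definition of this cone. By (E) and the inequality $q(c)\le q(c_0)$,

$$\varepsilon\|c-c_0\|\le p(c)-p(c_0)\le2\delta.$$

Thus $\|c-c_0\|\le\rho/2$, which gives $\|c-\bar c\|\le2\varepsilon$ and $\rho/2\le d(c)<1$. In particular, $2\delta\le\varepsilon d(c)$. By the convexity of $q$,

$$-\langle\xi,h\rangle\le q(c+h)-q(c)\le d(c+h)-d(c)+2\varepsilon\|h\|+\varepsilon d(c)\quad\text{for }h\in\mathbb B.\tag{10}$$

The function $d$ has Lipschitz modulus $1$ and is invariant under translations by $L$. So (10) yields $\|\xi\|\le1+3\varepsilon$ and $\|\xi|_L\|\le3\varepsilon$. Taking $h\in M-c$ with $\|h\|\to d(c)$ in (10), we get $d(c)\le(\|\xi\|+3\varepsilon)\,d(c)$. Hence $\|\xi\|\ge1-3\varepsilon$. $\triangle$

## 4 Necessary Optimality Conditions for MOECs

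We write $u=(x,y)$ and $u^*=(x^*,y^*)$. Optimality is understood as in Ref. 1.

**Definition 4.1 (generalized order optimality).** *Let $0\in\Theta\subset Z$. A feasible point $\bar u$ of (1) is locally $(f,\Theta)$-optimal if, for some neighborhood $U$ of $\bar u$ and some sequence $z_k\to0$ in $Z$,*

$$f(u)-f(\bar u)\notin\Theta-z_k\quad\text{for all feasible }u\in U\text{ and all }k\in\mathbb N.\tag{11}$$

To each index in $I:=\{0,1,\dots,m+r,G,Q,\Omega\}$ we attach a set $C_i$ and a linear operator $T_i$ on $X\times Y\times Z\times W$:

$$
\begin{array}{lll}
C_0:=\operatorname{gph}f, & T_0(u,z,w):=(u,z), &\\
C_i:=\operatorname{epi}\varphi_i, & T_i(u,z,w):=(u,0), & i=1,\dots,m,\\
C_i:=\operatorname{gph}\varphi_i, & T_i(u,z,w):=(u,0), & i=m+1,\dots,m+r,\\
C_G:=\operatorname{gph}G, & T_G(u,z,w):=(u,w), &\\
C_Q:=\operatorname{gph}Q, & T_Q(u,z,w):=(u,-w), &\\
C_\Omega:=\Omega\times(f(\bar u)+\Theta),\quad & T_\Omega(u,z,w):=(u,z). &
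\end{array}
$$

The following is Theorem 3.2 of Ref. 1. Closedness of the graphs of $G$ and $Q$, a standing convention in Section 2 of that paper, is stated explicitly here.

**Theorem 4.2 (necessary optimality conditions for general MOECs).** *Let $X,Y,Z,W$ be Asplund, and let $\bar u$ be locally $(f,\Theta)$-optimal for (1). Put $\bar z:=f(\bar u)$ and fix $\bar w\in G(\bar u)\cap(-Q(\bar u))$. Assume that:*

- *$f$ and $\varphi_{m+1},\dots,\varphi_{m+r}$ are continuous around $\bar u$, and $\varphi_1,\dots,\varphi_m$ are lower semicontinuous around $\bar u$;*
- *$\Omega$, $\Theta$, $\operatorname{gph}G$, and $\operatorname{gph}Q$ are locally closed around $\bar u$, $0$, $(\bar u,\bar w)$, and $(\bar u,-\bar w)$, respectively;*
- *$C_i$ is SNC at $T_i(\bar u,\bar z,\bar w)$ for all $i\in I$ with at most one exception.*

*Then there are $\lambda_1,\dots,\lambda_{m+r}\in\mathbb R$, $z^*\in Z^*$, $w^*\in W^*$, and $u_i^*\in X^*\times Y^*$ for $i\in I$, not all zero, such that*

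$$
\begin{aligned}
&z^*\in N(0;\Theta),\qquad u_0^*\in D^*f(\bar u)(z^*),\qquad u_\Omega^*\in N(\bar u;\Omega),\\
&\lambda_i\ge0,\quad u_i^*\in D^*E_{\varphi_i}(\bar u,0)(\lambda_i)\quad\text{for } i=1,\dots,m,\\
&u_i^*\in D^*\varphi_i(\bar u)(\lambda_i)\quad\text{for } i=m+1,\dots,m+r,\\
&u_G^*\in D^*G(\bar u,\bar w)(w^*),\qquad u_Q^*\in D^*Q(\bar u,-\bar w)(w^*),\\
&\sum_{i\in I}u_i^*=0.
\end{aligned}\tag{12}
$$

*If, in addition, each $\varphi_i$ with $i\le m$ and $\varphi_i(\bar u)<0$ is upper semicontinuous at $\bar u$, then*

$$\lambda_i\varphi_i(\bar u)=0\quad\text{for } i=1,\dots,m.\tag{13}$$

**Proof.** The operator $T:=(T_i)_{i\in I}$ is a linear isometry into a finite product of Asplund spaces, so its range $L$ is closed. Put $\bar c:=T(\bar u,\bar z,\bar w)$ and

$$C:=\Big(\prod_{i\in I}C_i\Big)\cap(\bar c+\gamma\mathbb B),$$

where $\gamma>0$ is so small that $C$ is closed and $\bar u+\gamma\mathbb B\subset U$. Note that $\bar c\in C\cap L$.

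Let $a_k$ have $\Omega$-component $(0,z_k)$ and all other components zero. If $a_k+T(u,z,w)\in C$, then $u\in U$ is feasible, $z=f(u)$, and $z+z_k\in\bar z+\Theta$. This contradicts (11). Hence

$$C\cap(a_k+L)=\emptyset,\qquad 0<\operatorname{dist}(\bar c;a_k+L)\le\|z_k\|\to0.$$

For large $k$, Lemma 3.3 with $\varepsilon=\|z_k\|^{1/2}$ gives $c_k\in C$ and $\xi_k\in\widehat N(c_k;C)$ such that

$$c_k\to\bar c,\qquad\|\xi_k\|\to1,\qquad\|T^*\xi_k\|\to0.$$

Eventually $c_k$ is interior to $\bar c+\gamma\mathbb B$. Varying one component at a time then shows that $\xi_{ik}\in\widehat N(c_{ik};C_i)$ for all $i\in I$. Write

$$
\begin{gathered}
\xi_{0k}=(u_{0k}^*,-z_k^*),\qquad \xi_{ik}=(u_{ik}^*,-\lambda_{ik})\quad(i=1,\dots,m+r),\\
\xi_{Gk}=(u_{Gk}^*,-w_k^*),\qquad \xi_{Qk}=(u_{Qk}^*,-\tilde w_k^*),\qquad \xi_{\Omega k}=(u_{\Omega k}^*,\tilde z_k^*).
\end{gathered}
$$

By the same argument, $u_{\Omega k}^*$ and $\tilde z_k^*$ are Fréchet normals to $\Omega$ and $\bar z+\Theta$, respectively. Also $\lambda_{ik}\ge0$ for $i\le m$, since an epigraph contains the upward ray from each of its points. The relation $\|T^*\xi_k\|\to0$ reads

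$$\Big\|\sum_{i\in I}u_{ik}^*\Big\|\to0,\qquad\|\tilde z_k^*-z_k^*\|\to0,\qquad\|\tilde w_k^*-w_k^*\|\to0.\tag{14}$$

Pass to a weak\* convergent subsequence of $\{\xi_k\}$. By (14) and the definitions in Section 2, the limits $u_i^*,\lambda_i,z^*,w^*$ satisfy (12).

Suppose that all these limits are zero. Then $\lambda_{ik}\to0$ for every $i$, and the SNC assumption gives $\|\xi_{ik}\|\to0$ for all indices except possibly one, say $j$. The first relation in (14) gives $\|u_{jk}^*\|\to0$. The second coordinate of $\xi_{jk}$ either equals $-\lambda_{jk}$ or tends to zero in norm by one of the other two relations. Thus $\|\xi_k\|\to0$, contrary to $\|\xi_k\|\to1$.

Finally, if $\varphi_i(\bar u)<0$ and $\varphi_i$ is upper semicontinuous at $\bar u$, then $(\bar u,0)$ is interior to $\operatorname{epi}\varphi_i$. Hence $\lambda_i=0$, which proves (13). $\triangle$

## 5 Concluding Remarks

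**Remark 5.1 (enhanced nontriviality).** The mixed coderivative $D_M^*f$ is defined like $D^*f$, but with norm convergence in $Z^*$. In addition to the hypotheses of Theorem 4.2, suppose that $\Theta$ is SNC at $0$. Suppose also that (12), with $(\lambda,z^*,w^*)=0$ and with $D_M^*f$ in place of $D^*f$, forces all $u_i^*$ to vanish. Then the multipliers constructed above satisfy $(\lambda,z^*,w^*)\ne0$.

Indeed, otherwise $\|\tilde z_k^*\|\to0$, so $\|z_k^*\|\to0$ by (14) and $u_0^*\in D_M^*f(\bar u)(0)$. All the multipliers would then vanish. When the inactive $\varphi_i$ are upper semicontinuous at $\bar u$, this gives the enhanced nontriviality of Theorem 3.3 in Ref. 1, by formula (13) of that paper.

**Remark 5.2 (the extremal principle).** The approximate extremal principle for closed sets $\Omega_1,\dots,\Omega_n$ in an Asplund space $X$ is itself a consequence of Lemma 3.3. Take for $C$ the product $\Omega_1\times\dots\times\Omega_n$, localized around the extremal point, and for $L$ the diagonal of $X^n$.

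**Remark 5.3 (proof of fact (A)).** We recall the classical tree argument, so that no result about Asplund spaces needs to be quoted. Let $p$ be convex, Lipschitzian, and nowhere Fréchet differentiable on $X$. Let $O_n$ be the union of all open sets $V$ with $\operatorname{diam}\partial p(V)\le1/n$, where $\partial p$ is the subdifferential of convex analysis. Every point of $\bigcap_nO_n$ would be a point of Fréchet differentiability. So, by Baire's theorem, some $O_n$ misses a ball.

Any ball $V$ inside that ball has interior points $x,y$ with subgradients $x^*,y^*$ such that

$$\langle x^*,h\rangle>\alpha+1/n,\qquad\langle y^*,h\rangle<\alpha$$

for some unit vector $h$ and some $\alpha\in\mathbb R$. Fix a small $t>0$. By convexity and continuity, the first inequality holds for all subgradients at points near $x+th$, and the second for all subgradients at points near $y-th$. Thus $V$ contains two closed balls, of at most half its radius, whose subgradients differ on $h$ by more than $1/n$.

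Iterating gives a dyadic tree of balls and countably many vectors $h$. Choose a subgradient at the limit point of each branch. These uncountably many functionals are $1/n$-separated on the closed span of the vectors $h$. This separable subspace has a nonseparable dual, so $X$ is not Asplund.
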